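# A short proof of scenario reduction for the two-stage robust weighted vertex $p$-center problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage robust weighted vertex $p$-center problem $(RPCP_2)$, $p$ sites are opened before demands and travel times are known, and each demand node then uses its nearest open site. Every demand and every travel time varies independently in a non-negative closed interval, and the aim is to minimize the largest regret. Duran-Mateluna, Ales, Elloumi and Jorquera-Bravo showed that, for each choice of sites, the largest regret is attained in one of $n$ explicit scenarios, where $n$ is the number of demand nodes. We give a short, self-contained proof of their theorem under the same assumptions. It compares an arbitrary scenario directly with one of the $n$ scenarios through a single scaling factor. The same comparison gives a formula for the largest regret, and it also applies when the allocations are fixed in advance.

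**Keywords:** discrete location; $p$-center problem; minmax regret; box uncertainty; worst-case scenario

## 1 Introduction

The weighted vertex $p$-center problem $(PCP)$ asks for $p$ sites that make the *radius* as small as possible. The radius is the largest, over all demand nodes, of the node's demand multiplied by its travel time to the nearest open site.

In applications such as disaster relief, the sites must be chosen when only intervals are known for the data. A choice of one value in each interval is a *scenario*. The *regret* of a set of sites in a scenario is the amount by which its radius exceeds the best radius for that scenario. Minimizing the largest regret gives the single-stage problem $(RPCP_1)$ if the nodes are allocated to sites in advance, and the two-stage problem $(RPCP_2)$ if they are allocated once the scenario is known.

Even evaluating one solution requires a maximization over a continuum of scenarios. Theorem 1 of [Duran-Mateluna et al., 2023] reduces this maximization, for $(RPCP_2)$, to one scenario per demand node. The robust formulations and exact algorithms of that article rest on this theorem.

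### 1.1 Contribution and Outline

This note gives a simpler proof of that theorem. As in the original, the only assumption is that all demands and travel times vary independently in non-negative closed intervals.

The idea is to start from any scenario with positive regret and move in one step to the scenario associated with its worst-served node. Let $\lambda\ge 1$ be the factor by which the demand of this node grows. The radius of the chosen sites is then multiplied by at least $\lambda$, and the optimal radius by at most $\lambda$. Hence the regret cannot decrease.

Section 2 discusses earlier work. Section 3 defines the problem, proves the theorem and gives two further uses of the argument. The proof itself is entirely contained in Section 3.2. Section 4 concludes, and Appendix A compares the proof with the original one.

## 2 Literature review

[Averbakh and Berman, 1997] treat the minmax regret $p$-center problem with interval demands and fixed distances, and reduce it to deterministic $p$-center problems. [Averbakh, 2000] develops this approach for general problems with a bottleneck objective. The idea of raising one critical weight to its upper bound and lowering all the others comes from this line of work. Another standard device in minmax regret optimization is to reuse an optimal solution of one scenario as a feasible solution of another (see [Aissi et al., 2009] for a survey of the field). We use both ideas.

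For $(RPCP_1)$, worst-case scenarios are identified by [Lu and Sheu, 2013] for interval travel times, and by [Lu, 2013] for interval demands and travel times. Such descriptions do not always extend to two stages. In the model with a sum objective of [Goerigk et al., 2020], computing the largest regret of a given first-stage solution is NP-hard even for shortest paths.

The closest work is [Duran-Mateluna et al., 2023], which contains the only earlier proof for $(RPCP_2)$ that we know of. Definition 1 and Theorem 1 below are theirs. So is the observation, in their Lemma 1, that when the regret is positive an optimal solution allocates the worst-served node to a site outside the chosen ones. We rederive it within the proof. What this note adds is the multiplicative comparison (1), which handles demands and travel times together. No result from the literature is assumed.

## 3 Worst-case scenarios of the robust $p$-center problem

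### 3.1 Problem definition

Let $V$ be the set of demand nodes and $U$ the set of sites, both finite and non-empty, and let $1\le p\le |U|$. The first-stage solutions form the set
$$\Omega=\Big\{x\in\{0,1\}^U : \sum_{j\in U}x_j=p\Big\},$$
and $J_x=\{j\in U: x_j=1\}$ is the set of sites opened by $x$.

We are given bounds $0\le d_h^-\le d_h^+$ and $0\le t_{hj}^-\le t_{hj}^+$ for $h\in V$ and $j\in U$. A scenario $w$ consists of a demand $d_h^w\in[d_h^-,d_h^+]$ for each node $h$ and a travel time $t_{hj}^w\in[t_{hj}^-,t_{hj}^+]$ for each pair $(h,j)$. The set $W$ of scenarios is the product of all these intervals. We call $c_{hj}^w=d_h^w\,t_{hj}^w$ the *cost* of the pair $(h,j)$ in $w$.

The radius of $x$ and the optimal radius in scenario $w$ are
$$Z(w,x)=\max_{h\in V}\ \min_{j\in J_x}c_{hj}^w,\qquad Z_w^*=\min_{y\in\Omega}Z(w,y).$$
The regret, or *deviation*, of $x$ in $w$ and the *robustness cost* of $x$ are
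$$DEV(w,x)=Z(w,x)-Z_w^*\ \ge 0,\qquad RC(x)=\sup_{w\in W}DEV(w,x).$$
Problem $(RPCP_2)$ is to minimize $RC(x)$ over $\Omega$.

### 3.2 Reducing the box to one scenario per node

**Definition 1** *For $x\in\Omega$ and $i\in V$, the scenario $w_i(x)$ sets the demand of $i$ to $d_i^+$, sets the travel time from $i$ to each $j\in J_x$ to $t_{ij}^+$, and sets every other demand and travel time to its lower bound.*

**Theorem 1** ([Duran-Mateluna et al., 2023]) *For every $x\in\Omega$,*
$$RC(x)=\max_{i\in V}DEV(w_i(x),x).$$

**Proof:** Let $w\in W$. Choose a node $i$ with $\min_{j\in J_x}c_{ij}^w=Z(w,x)$, and put $w'=w_i(x)\in W$. It suffices to show that $DEV(w',x)\ge DEV(w,x)$. Deviations are non-negative, so we may assume $Z(w,x)>Z_w^*$. Then $d_i^w>0$, and we set $\lambda=d_i^+/d_i^w\ge 1$.

In passing from $w$ to $w'$, the demand of $i$ is multiplied by $\lambda$ and no other demand increases. The travel times move to their upper bounds on $B=\{i\}\times J_x$ and to their lower bounds elsewhere. Hence
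$$c_{hj}^{w'}\ge\lambda\,c_{hj}^w\ \text{ for }(h,j)\in B,\qquad c_{hj}^{w'}\le\lambda\,c_{hj}^w\ \text{ for }(h,j)\notin B. \tag{1}$$

The first inequality gives $Z(w',x)\ge\min_{j\in J_x}c_{ij}^{w'}\ge\lambda Z(w,x)$.

In scenario $w$, every pair of $B$ costs at least $Z(w,x)>Z_w^*$, so an optimal solution for $w$ allocates all nodes through pairs outside $B$. Keeping its sites and allocations in $w'$, the second inequality gives $Z_{w'}^*\le\lambda Z_w^*$.

Subtracting, $DEV(w',x)\ge\lambda\,DEV(w,x)\ge DEV(w,x)$. $\square$

In particular, replacing $W$ by its finite subset $\overline W=\{w_i(x): x\in\Omega,\ i\in V\}$ changes no robustness cost. This is the reduction used in the formulations of [Duran-Mateluna et al., 2023].

### 3.3 Evaluating the robustness cost

Applying Theorem 1 directly requires $|V|$ deterministic problems for each solution $x$. Its proof shows that $|U|$ deterministic problems, solved once, serve for all $x$. This is in the spirit of the reduction of [Averbakh and Berman, 1997] for fixed distances, and of the bounds precomputed in Section 3.6.1 of [Duran-Mateluna et al., 2023].

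Let $w^-$ be the scenario in which all parameters are at their lower bounds. For $k\in U$, let
$$R_k=\min\{Z(w^-,y): y\in\Omega,\ y_k=1\}$$
be the optimal radius in $w^-$ when site $k$ must be open. For $i\in V$, put
$$a_i(x)=\min_{j\in J_x}d_i^+t_{ij}^+,\qquad b_{ik}=\max\{d_i^+t_{ik}^-,\ R_k\}.$$

**Corollary 1** *For every $x\in\Omega$,*
$$RC(x)=\max\Big(\{0\}\cup\{a_i(x)-b_{ik}: i\in V,\ k\in U\setminus J_x\}\Big).$$

**Proof:** We know that $RC(x)\ge0$. Let $i\in V$ and $k\notin J_x$, and let $y$ attain $R_k$. In scenario $w_i(x)$, solution $y$ can serve $i$ from $k$ at cost $d_i^+t_{ik}^-$. It serves every other node at cost at most $R_k$, since those nodes have the same data as in $w^-$. Thus $Z^*_{w_i(x)}\le b_{ik}$. As $Z(w_i(x),x)\ge a_i(x)$, we get $RC(x)\ge a_i(x)-b_{ik}$.

Conversely, let $w$ satisfy $DEV(w,x)>0$, and take $i$ and $\lambda$ as in the proof of Theorem 1. Let $y$ be optimal for $w$, and let $k$ be the site to which it allocates $i$. We saw that $k\notin J_x$. By (1),
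$$a_i(x)\ge\lambda Z(w,x)\qquad\text{and}\qquad d_i^+t_{ik}^-\le\lambda c_{ik}^w\le\lambda Z_w^*.$$
Moreover, $R_k\le Z(w^-,y)\le Z(w,y)\le\lambda Z_w^*$. Therefore $a_i(x)-b_{ik}\ge\lambda\,DEV(w,x)\ge DEV(w,x)$. $\square$

### 3.4 Adaptation to fixed allocations

In $(RPCP_1)$, a solution also fixes an allocation $\sigma:V\to J_x$. Its radius is $Z(w,\sigma)=\max_{h\in V}c^w_{h\sigma(h)}$, and its deviation is $Z(w,\sigma)-Z_w^*\ge0$. Let $w_i(\sigma)$ be the scenario in which $d_i$ and $t_{i\sigma(i)}$ are at their upper bounds and all other parameters are at their lower bounds.

Given $w$, choose $i$ with $c^w_{i\sigma(i)}=Z(w,\sigma)$. The proof of Theorem 1 then applies with $w'=w_i(\sigma)$, with $\{\sigma(i)\}$ in place of $J_x$, and with $Z(\cdot,\sigma)$ in place of $Z(\cdot,x)$. It shows that one of the $|V|$ scenarios $w_i(\sigma)$ maximizes the deviation. The reduction to finitely many scenarios for this problem is due to [Lu, 2013].

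## 4 Conclusions

For independent non-negative intervals, scenario reduction for $(RPCP_2)$ follows from the comparison (1) and from the fact that a strictly better solution avoids the pairs in $B$. The argument needs no metric property of the travel times, and it allows zero demands, zero travel times and ties.

Independence is needed to ensure that $w_i(x)$ is a scenario. The proof therefore does not cover budgeted uncertainty, or travel times obtained as shortest paths over shared uncertain edges. These cases also lie outside the original theorem. We have not tested whether Corollary 1 speeds up the existing exact algorithms.

## A Comparison with the proof of Duran-Mateluna et al. (2023)

We refer to Section 3 of the version hal-04146260. The proof there starts from a worst-case scenario $w^0$ and builds three more, showing each time that the new scenario is still a worst case.

1. Scenario $w^1$ raises the demand of the critical node. The changes in the two radii are estimated additively, in relations (27)–(30).
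2. Scenario $w^2$ raises the travel times from this node to the open sites. This step has two cases, one of which uses the separately proved Lemma 1.
3. Scenario $w^3$ lowers the demands and travel times of the other nodes.

Throughout, the proof tracks a critical node–site pair and the optimal solutions of the successive scenarios. To arrive exactly at the scenario of Definition 1, the travel times from the critical node to the closed sites must also be lowered, an easy step that is left implicit.

The proof in Section 3.2 makes all these changes at once. It uses one node, one optimal solution and one factor $\lambda$. It needs no intermediate scenario and no separate lemma, and the only case it sets aside is that of zero deviation. Since it starts from an arbitrary scenario, it also proves that a worst-case scenario exists.
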